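# How Much Can Cheap Objectives Save? Worst-Case Evaluation Bounds for Heterogeneous Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth multiobjective problems in $n$ variables where one objective is an expensive black box returning exact values and the others are completely known. We count the expensive evaluations needed to find an $\varepsilon$-Pareto critical point that is in no objective worse than the starting point. Let $T=L\Delta/\varepsilon^2$, where $L$ and $\Delta$ are the gradient Lipschitz constant and the initial gap of the expensive objective. Let $s$ bound the statistical dimension of the cone generated by the common descent directions of the cheap objectives. For $T\ge C$ and $C\log^2(nT)\le s\le n$, with an absolute constant $C$, the worst-case number of evaluations is
$$\Theta\big(\min\{sT^{3/2},\sqrt{sn}\,T\}\big)\ \text{ for randomized methods},\qquad \Theta(nT)\ \text{ for deterministic methods}.$$
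The worst case includes the choice of the cheap objectives, whose number and curvature are not restricted. With at most $n$ objectives the deterministic bound is unchanged, and the randomized lower bound loses at most a factor of order $\log(2n/s)$.

**Key Words:** multiobjective optimization, heterogeneous optimization, derivative-free algorithm, lower complexity bound, statistical dimension

**Mathematics subject classifications:** 90C29, 90C56, 90C60

## 1 Introduction

In many design problems one criterion comes from a long simulation, while the others are explicit formulas. Thomann and Eichfelder [18] developed the trust region method TRAHM for such heterogeneous problems. It interpolates the expensive objective and uses Taylor models for the cheap ones. Under suitable assumptions its criticality measure tends to zero. The purpose of treating the objectives differently is to save simulations. This paper asks how large the saving can be for any method.

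Related methods and their complexity have been studied from several sides. Berkemeier and Peitz [5] extend the approach of [18] to fully linear models. Upper bounds for derivative-free multiobjective methods are given in [7, 12], and lower bounds for methods using gradients in [16]. We are not aware of a bound that measures the value of knowing some objectives exactly.

For a single smooth function, finite differences find an $\varepsilon$-stationary point with $O(nT)$ values, where $T=L\Delta/\varepsilon^2$, see for example [13]. Xia and Yuan [21] prove that this is optimal for randomized methods if $n$ is at least of order $T\log T$. Peng, Tang and Jia [14] show that randomized methods profit more than deterministic ones from a small curvature trace. That is an assumption on the black box. Here the black box is an arbitrary smooth function, and all additional structure comes from the cheap objectives.

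The cheap objectives tell us which directions are worth exploring. We measure the size of this set of directions by a bound $s$ on its statistical dimension. For $\max\{1,\log T\}\le s\le n$ we give a randomized trust region method that needs
$$O\big(\min\{sT^{3/2},\sqrt{sn}\,T\}\big)$$
evaluations. The first term is a dimension-free bound of order $\varepsilon^{-3}$. The second keeps the order $\varepsilon^{-2}$ and replaces $n$ by the geometric mean of $s$ and $n$.

Our main result is that both terms are optimal in the worst case, provided $T\ge C$ and $s\ge C\log^2(nT)$. In particular, the natural guess $O(sT)$ is false. In the same range deterministic methods need order $nT$ evaluations, so they cannot guarantee any saving from a small $s$. The hard instances are twice continuously differentiable with bounded Hessians, as in [18]. Their cheap objectives are convex, and all but one are linear.

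Several ingredients come from earlier work. The algorithm combines estimation governed by Gaussian width [15] with recursive variance reduction [9], arranged dyadically in the spirit of [4]. The lower bound uses a chain of hidden vectors as in [6], and each link is made costly as in [3, 14, 21]. We store the chain in a hierarchy of coordinate blocks with growing scales. Such a hierarchy is also used in [20], for a different oracle problem. In the stochastic $\varepsilon^{-3}$ bound of [3] the noise is supplied by the oracle. Our oracle is exact, so the noise has to be built into one fixed smooth function. A cheap objective then prevents the algorithm from using this noise for descent.

Section 2 states the problem. Section 3 contains the algorithm and the upper bounds, section 4 the lower bounds, and section 5 the conclusions.

## 2 Problem statement and basic definitions

We consider
$$\min_{x\in\mathbb R^n} f(x),\qquad f=(f_1,\dots,f_q)^\top,\quad q\ge2,\tag{MOP}$$
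with twice continuously differentiable functions and starting point $0$. The expensive function $f_1$ has an $L$-Lipschitz gradient and satisfies $f_1(0)-\inf f_1\le\Delta$. The functions $f_2,\dots,f_q$ are cheap. As in [10, 18], criticality is measured by
$$\omega(x)=-\min_{\|d\|\le1}\max_{i=1,\dots,q}\nabla f_i(x)^\top d .$$
Norms are Euclidean or the induced operator norms, and vector inequalities are componentwise. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1** *A point $x$ is an $\varepsilon$-solution if $f(x)\le f(0)$ and $\omega(x)\le\varepsilon$.*

Without the first condition, any stationary point of a cheap objective would be a solution. The iterates of TRAHM satisfy $\max_if_i(x)\le\max_if_i(0)$. Our hard instances have $f(0)=0$, so for them this is the same condition.

**Definition 2.2** *The cheap descent cone $K$ is the smallest closed convex cone containing $0$ and every $d$ for which there is an $x$ with $\nabla f_i(x)^\top d<0$ for all $i\ge2$. Its statistical dimension [1] is*
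$$\operatorname{sd}(K)=\mathbb E\Big(\max_{d\in K,\ \|d\|\le1}\zeta^\top d\Big)^2,$$
*where, here and below, $\zeta$ is a standard Gaussian vector.*

**Remark 2.1** Always $\operatorname{sd}(K)\le n$. The cheap objectives $x_i-x_{i+1}$, $i=1,\dots,n-1$, give $K=\{d_1\le\dots\le d_n\}$ and $\operatorname{sd}(K)=\sum_{i=1}^n1/i$, see [1]. If $K\ne\{0\}$, then $K$ contains the kernel of the Jacobian of the cheap objectives at some point, so $\operatorname{sd}(K)\ge n-q+1$. A small statistical dimension therefore requires many cheap objectives.

An algorithm knows $L,\Delta,\varepsilon$ and the cheap objectives. It may evaluate $f_1$ exactly at arbitrary, adaptively chosen points, and may return any point. All other computation is free.

**Definition 2.3** *Let $T=L\Delta/\varepsilon^2$. The number $N_{\rm ran}(n,s,T)$ is the least $N$ with the following property. For all cheap objectives with $\operatorname{sd}(K)\le s$ there is a randomized algorithm that uses at most $N$ evaluations and, for each $f_1$ as above, returns an $\varepsilon$-solution with probability at least $2/3$. The number $N_{\rm det}(n,s,T)$ is defined in the same way for deterministic algorithms.*

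The substitution $f\mapsto(L/\varepsilon^2)f(\varepsilon\,\cdot/L)$ preserves $K$ and turns $(L,\Delta,\varepsilon)$ into $(1,T,1)$. Hence these three parameters enter only through $T$.

## 3 Algorithm description

In this section $L=\varepsilon=1$ and $\Delta=T\ge1$, and we assume $\max\{1,\log T,\operatorname{sd}(K)\}\le s\le n$. The cheap objectives are used exactly. The expensive one is replaced by a linear model, whose gradient only has to be accurate in the seminorm
$$|e|_K=\max_{d\in K,\ \|d\|\le1}|e^\top d|\le\|e\|.$$

**Algorithm 1**

**Step 0: Initialization.** Set $k=0$ and $x^0=0$.

**Step 1: Model.** Compute an estimate $g^k$ of $\nabla f_1(x^k)$, see subsection 3.2.

**Step 2: Trial point.** Compute a global minimizer $x^{k+}$ of
$$\psi_k(x)=\max\Big\{(g^k)^\top(x-x^k),\ \max_{i\ge2}\big(f_i(x)-f_i(x^k)\big)\Big\}+\tfrac12\|x-x^k\|$$
subject to $x\in x^k+K$ and $\|x-x^k\|\le1/4$.

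**Step 3: Stopping test.** If $\|x^{k+}-x^k\|<1/4$ or $k=\lfloor32T\rfloor$, return $x^{k+}$. Otherwise set $x^{k+1}=x^{k+}$, increase $k$ and go to Step 1.

For convex cheap objectives, Step 2 is a convex problem.

### 3.1 The trial point

**Lemma 3.1** *Suppose $|g^k-\nabla f_1(x^k)|_K\le1/4$. Then $f(x^{k+})\le f(x^k)$. If $\|x^{k+}-x^k\|=1/4$, then $f_1(x^{k+})\le f_1(x^k)-1/32$. Otherwise $\omega(x^{k+})\le1$.*

*Proof.* Let $e=x^{k+}-x^k\in K$. Since $\psi_k(x^{k+})\le\psi_k(x^k)=0$, no cheap objective increases and $(g^k)^\top e\le-\|e\|/2$. Thus
$$f_1(x^{k+})-f_1(x^k)\le-\tfrac12\|e\|+\tfrac14\|e\|+\tfrac12\|e\|^2\le-\tfrac18\|e\|.$$

Now let $\|e\|<1/4$ and assume $\omega(x^{k+})>1$. There is a $d$ with $\|d\|\le1$ and $\nabla f_i(x^{k+})^\top d<-1$ for all $i$. Then $d\in K$ and $(g^k)^\top d<-1+\frac14+\frac14=-\frac12$. For small $\tau>0$ the point $x^{k+}+\tau d$ is therefore feasible and has a smaller value of $\psi_k$. This is a contradiction. □

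If the hypothesis holds in every iteration, at most $32T$ steps have length $1/4$, and Algorithm 1 returns a solution.

### 3.2 The model function

The *sketch* of size $N$ of a vector $b$ is $\hat b=\frac1N\sum_{j=1}^N(b^\top u_j)u_j$, with independent standard Gaussian vectors $u_j$.

**Lemma 3.2** *If $N\ge s$, then $|\hat b-b|_K\le C\|b\|\sqrt{s/N}$ with probability at least $1-1/(100T)$.*

*Proof.* Let $\|b\|=1$ and $R^2=\sum_j(b^\top u_j)^2$. Conditioning on the numbers $b^\top u_j$ shows that $\hat b-b$ is distributed as
$$(R^2/N-1)\,b+(R/N)\big(\zeta-(b^\top\zeta)b\big).$$
We have $\mathbb E|\zeta|_K\le2\sqrt s$. The quantities $R$, $|\zeta|_K$ and $b^\top\zeta$ are 1-Lipschitz functions of standard Gaussian vectors. Since $s\ge\max\{1,\log T\}$, Gaussian concentration bounds each of $|R-\sqrt N|$, $|\zeta|_K$ and $|b^\top\zeta|$ by $C\sqrt s$ with the required probability. The claim follows because $s\le N$. □

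Let $2^{\bar\ell}$ be the largest power of two not exceeding $\min\{\sqrt T,\sqrt{n/s}\}$. The *level* of iteration $k$ is the largest $\ell\le\bar\ell$ such that $2^\ell$ divides $k$. At level $\ell$ we use a fresh sketch of size
$$N_\ell=\big\lceil C_0\,s\,4^\ell\,2^{(\bar\ell-\ell)/2}\big\rceil,$$
where $C_0$ is a large absolute constant.

- If $\ell<\bar\ell$, then $g^k$ is $g^{k-2^\ell}$ plus a sketch of $\nabla f_1(x^k)-\nabla f_1(x^{k-2^\ell})$.
- If $\ell=\bar\ell$ and $T\le n/s$, then $g^k$ is a sketch of $\nabla f_1(x^k)$.
- If $\ell=\bar\ell$ and $T>n/s$, then $g^k$ is computed from the $n$ partial derivatives.

Each directional derivative is replaced by a forward difference. With increment $\tau u$ its error is at most $\tau\|u\|^2/2$. We choose $\tau$ so small that each computed vector changes by at most $1/(8\bar\ell+8)$ in norm.

**Theorem 3.1** *For $T\ge1$ and $\max\{1,\log T\}\le s\le n$,*
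$$N_{\rm ran}(n,s,T)\le C\min\{sT^{3/2},\sqrt{sn}\,T\},\qquad N_{\rm det}(n,s,T)\le CnT.$$

*Proof.* There are at most $33T$ iterations. So with probability at least $2/3$, all sketches satisfy the estimate of Lemma 3.2. On this event we verify the hypothesis of Lemma 3.1 by induction on $k$.

The earlier iterations give $f_1(x^k)\le f_1(0)$, hence $\|\nabla f_1(x^k)\|\le\sqrt{2T}$. Moreover $\|x^k-x^{k-2^\ell}\|\le2^\ell/4$ for $\ell<\bar\ell$. Thus every vector sketched at level $\ell$ so far has norm at most $3\cdot2^\ell$. Unrolling the recursion writes $g^k$ as a sum with at most one term of each level. Therefore, for large $C_0$,
$$|g^k-\nabla f_1(x^k)|_K\le\frac18+\frac{C}{\sqrt{C_0}}\sum_{\ell\le\bar\ell}2^{-(\bar\ell-\ell)/4}\le\frac14 .$$

An iteration of level $\ell$ costs at most $CN_\ell$ evaluations. This includes the third case, where $n\le4s4^{\bar\ell}$. A group of $2^{\bar\ell}$ consecutive iterations thus costs at most $C\sum_\ell2^{\bar\ell-\ell}N_\ell\le Cs4^{\bar\ell}$. The total is at most $CsT2^{\bar\ell}$, which is the first bound. For the second, use coordinate differences in every iteration. □

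## 4 Lower bounds

The hard function hides about $T/G$ vectors, called keys, which have to be found one after another. Each is masked by a fixed noise vector of norm about $G$, and finding it takes about $sG^2$ evaluations. We will be able to take $G$ of order $\min\{\sqrt T,\sqrt{n/s}\}$.

The construction depends on integers $S,m_0\ge1$ and $m\ge2$, and on real numbers $G,\kappa$. They are chosen in the proof of Theorem 4.1. The following is assumed throughout.

**Assumption 4.1** *We have $G\ge4$ and $C_1\log m\le\kappa\le c_1m/G^2$, where the absolute constants $C_1$ and $c_1$ are sufficiently large and sufficiently small, respectively.*

### 4.1 The expensive function

Let $V$ be a family of at most $e^\kappa$ vectors in $\mathbb R^m$ with norms in $[0.9,1.1]$. Let $X$ be the convex hull of $\pm V$ and the signed coordinate vectors.

Take a complete binary tree of height $S$. It has $2^S$ leaves, which have height $0$, and $J=2^{S+1}-1$ nodes. Every node is a left or a right node, and the root counts as left. The left and right children of $u$ are $u'$ and $u''$. We number the nodes $1,\dots,J$ in post-order: first the left subtree, then the right subtree, then the node itself.

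All nodes with the same height and side share one block of variables, called their *register*. The two leaf registers have dimension $m$, and the others have dimension $m_0$. Let $y$ be the vector of all registers. For a node $u$ of height $h$, let $\xi_u$ be its register divided by $r_h=(3/2)^h$. Put $X_u=X$ for leaves and $X_u=m_0^{-1/2}[-1,1]^{m_0}$ for inner nodes.

**Definition 4.1** *Each node $u$ carries a key $v_u$ and a noise vector $\eta_u$. For an inner node this pair is admissible if $v_u$ is a vertex of $X_u$ and $\eta_u=0$. For a leaf it is admissible if $v_u\in V$, $\|\eta_u\|\le2G$, and $|\eta_u^\top\xi|\le0.01$ for all $\xi\in X$.*

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$, and put $\Phi(\xi)=\chi(\|\xi\|^2)\xi$. Then $\|\Phi\|\le4$, and $\Phi(\xi)=\xi$ for $\|\xi\|\le3$. The first two derivatives of $\Phi$ are bounded independently of the dimension.

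Fix also smooth nondecreasing *switches* $\alpha,\beta,\gamma:\mathbb R\to[0,1]$ such that

- $\alpha=0$ on $(-\infty,0.3]$ and $\alpha=1$ on $[0.4,\infty)$,
- $\beta=0$ on $(-\infty,0.5]$ and $\beta=1$ on $[0.6,\infty)$,
- $\gamma=0$ on $(-\infty,0.2]$, $\gamma'\ge1$ on $[0.3,0.6]$, and $\gamma=1$ on $[0.8,\infty)$.

The *activation* and the *hint* of a node are
$$a_u=v_u^\top\Phi(\xi_u),\qquad H_u=5+(v_u+\eta_u)^\top\Phi(\xi_u).$$
Let $W_0=10$ and $W_h=2(W_{h-1}+r_{h-1})+10r_h$, so that $W_h\le C2^h$. For a node $u$ of height $h$ define
$$P_u=r_h\gamma(a_u)+\alpha(a_u)W_h+(1-\alpha(a_u))Q_u,\tag{1}$$
where $Q_u=H_u$ for a leaf, and otherwise
$$Q_u=P_{u'}+\beta(a_{u'})P_{u''}+\beta(a_{u'})\beta(a_{u''})\,r_hH_u.\tag{2}$$

Let $P=P_J$ be the function of the root. The expensive objective will essentially be $-P$. Once $a_u\ge0.4$, the descendants of $u$ no longer affect $P$, so their registers can be reused. Note that $P(0)=5$.

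**Lemma 4.1** *Let all pairs be admissible. Then $|P|\le C(2^S+G)$ and $\|\nabla^2P\|\le CG$ everywhere. If $\xi_u\in2X_u$ for all $u$, then $H_u\ge0$, $P_u\ge0$ and $Q_u\le W_h$ for every node $u$ of height $h$.*

*Proof.* Inner hints lie in $[0,10]$. Leaf hints lie in $[-\theta,10+\theta]$, where $\theta=8G$ in general and $\theta=0$ if all $\xi_u\in2X_u$. We claim
$$Q_u\in[-\theta,W_h+\theta],\qquad P_u\in[-\theta,W_h+r_h+\theta].$$
The second inclusion follows from the first, which we prove by induction on $h$. It is clear for leaves. If $\beta(a_{u'})=0$, then $Q_u=P_{u'}$. Otherwise $\alpha(a_{u'})=1$, so $P_{u'}\in[0,W_{h-1}+r_{h-1}]$, and (2) gives the inclusion. This proves all statements about values.

Let $A_h$ and $B_h$ be the suprema of $\|\nabla P_u\|$ and $\|\nabla^2P_u\|$ over all points and all nodes of height $h$. Then $A_0,B_0\le CG$. Let $h\ge1$. On the open set $\{a_{u'}<0.5\}$ we have $Q_u=P_{u'}$. On the open set $\{a_{u'}>0.4\}$ we have $P_{u'}=r_{h-1}\gamma(a_{u'})+W_{h-1}$. Hence near every point
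$$P_u=\vartheta P_{\tilde u}+U$$
for a single child $\tilde u$. Here $\vartheta\in[0,1]$ is either $1-\alpha(a_u)$ or $(1-\alpha(a_u))\beta(a_{u'})$. The function $U$ involves only $H_u$ and the switches of $u,u',u''$. For $j=1,2$ we have $\|\nabla^j\vartheta\|\le Cr_h^{-j}$ and $\|\nabla^jU\|\le C2^hr_h^{-j}$.

Since $|P_{\tilde u}|\le CG2^h$, the product rule gives $A_h\le A_{h-1}+CG(4/3)^h$, and so $A_h\le CG(4/3)^h$. It also gives
$$B_h\le B_{h-1}+CA_{h-1}/r_h+CG2^h/r_h^2\le B_{h-1}+CG(8/9)^h .$$
Summation yields $B_S\le CG$. □

The next lemma shows that the keys become visible in order.

**Lemma 4.2** *Let $0\le j<J$. If $a_i(y)\le0.2$ for all $i>j$, then $P(y)$ is a known function of $y$, the pairs $(v_i,\eta_i)_{i\le j}$ and the number $H_{j+1}(y)$.*

*Proof.* By (1) and (2), $P$ is affine in the hints, with coefficients that are polynomials in the switches. All switches of nodes $i>j$ vanish at $y$.

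For $i\ge2$ the coefficient of $H_i$ contains the factor $\beta(a_{i-1})$. Indeed, if $i$ is an inner node, then $i-1$ is its right child. If $i$ is a leaf, it is the leftmost leaf in the subtree of some right child $u''$, and $i-1=u'$. So the hints with $i\ge j+2$ do not contribute. □

**Lemma 4.3** *Let all pairs be admissible, let $\xi_u\in2X_u$ for all $u$, and let $a_J<0.6$. Then there is a node $u$ such that the derivative of $P$ is at least $1/5$ when the register of $u$ moves with velocity $e=v_u-\xi_u$.*

*Proof.* Walk down from the root. Stop at $u$ if $a_u\ge0.3$, if $u$ is a leaf, or if both children have activation at least $0.6$. Otherwise go to $u'$ if $a_{u'}<0.6$, and to $u''$ if not. Let $u$ be the last node and $h$ its height. Then $a_u<0.6$, and all proper ancestors of $u$ have activation below $0.3$.

Vary only the register of $u$. This does not change the activations of its proper ancestors, or of the siblings along the walk. Where the walk turns right, the left sibling has $\alpha=\beta=1$, so its descendants do not contribute. Where the walk turns left to a node other than $u$, that node has $\beta=0$, so the right subtree does not contribute. The subtree of the sibling of $u$ does not use the varied register. Hence, as a function of this register,
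$$P=\text{const}+P_u+B\,\beta(a_u),$$
where the constant $B$ is nonnegative by Lemma 4.1.

As $\|\xi_u\|\le2.2$, the map $\Phi$ is the identity near $\xi_u$. Also $e\in3X_u$. The derivatives along the motion therefore satisfy
$$r_h\dot a_u=\|v_u\|^2-a_u\ge0.81-a_u>0.2,\qquad r_h\dot H_u\ge0.78-a_u>0 .$$
Since $Q_u\le W_h$, every term in the derivative of $P$ is nonnegative. If $a_u\ge0.3$, the term $r_h\gamma(a_u)$ contributes at least $0.2$. If $a_u<0.3$, the stopping rule shows that $H_u$ has coefficient $r_h$ in $P_u$. It then contributes at least $0.48$. □

### 4.2 The cheap functions

**Definition 4.2** *A lift of $X$ consists of a linear map $A:\mathbb R^{m'}\to\mathbb R^{2m}$ with $\|A\|\le2$ and a bounded polyhedron $Y=\{w\mid b_i^\top w\le1,\ i=3,\dots,q\}$ with two properties. Every point of $X\times\{0\}$ and of $\{0\}\times X$ has a preimage in $Y$ of the same norm, and*
$$\mathbb E\Big(\max_{w\in Y,\ \|w\|\le1}\zeta^\top w\Big)^2\le C\kappa.\tag{3}$$

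Given a lift, the variable $x\in\mathbb R^n$ consists of a scalar $t$, a vector $w\in\mathbb R^{m'}$, the inner registers, and at most three unused coordinates. The two leaf registers are given by $Aw$.

Write the conditions $\xi_u\in X_u$ as finitely many linear inequalities $l_j(y)\le1$, each involving one register. Fix a smooth convex function $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. Define
$$\begin{aligned}
f_1(x)&=5-P(y)+\tfrac1{10}\big(\rho(t+1)-\rho(1)\big),\\
f_2(x)&=\Lambda\sum_j\rho\big(l_j(y)-1\big)-t,\\
f_i(x)&=b_i^\top w-4t,\qquad i=3,\dots,q.
\end{aligned}\tag{4}$$
Then $f(0)=0$ and all Hessians are bounded. The cheap objectives are convex and do not depend on the pairs $(v_u,\eta_u)$.

**Lemma 4.4** *Let $\varepsilon=1/50$, and let $\Lambda$ be large enough in terms of $S$ and $G$. For all admissible pairs the following statements hold.*

*(i) One can take $L=CG$ and $\Delta=C(2^S+G)$. Thus $L\Delta/\varepsilon^2\le C_2G(2^S+G)$ with an absolute constant $C_2\ge1$.*

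*(ii) $\operatorname{sd}(K)\le C(Sm_0+\kappa)$.*

*(iii) Every $\varepsilon$-solution satisfies $a_J\ge0.6$.*

*Proof.* Statement (i) follows from Lemma 4.1.

Every $d\in K$ satisfies $b_i^\top d_w\le4d_t$ for all $i\ge3$. If $\|d\|\le1$, it follows that $d_w/4\in Y$. There are at most $2Sm_0+4$ coordinates outside $w$, so (3) gives (ii).

Let $f(x)\le0$. From $f_2\le0$ we get $t\ge0$, and then $f_1\le0$ gives $t\le C(2^S+G)$. Choose $\Lambda\rho(1)$ larger than this bound. Then $f_2\le0$ forces $l_j(y)\le2$ for all $j$, that is, $\xi_u\in2X_u$ for all $u$.

Assume $a_J<0.6$ and take $u$ and $e$ from Lemma 4.3. Let $d$ be the direction with $d_t=1$ that moves the register of $u$ by $e$ and fixes the other registers. For a leaf we realize it by some $d_w\in3Y$ with $\|d_w\|=\|e\|$, and for an inner node we take $d_w=0$. Since $\|e\|\le3.3$, we have $\|d\|\le4$.

Along $d$, the derivative of $f_1$ is at most $-\frac15+\frac1{10}$, and that of $f_i$, $i\ge3$, is at most $-1$. A summand of $f_2$ can have nonzero derivative only if $\xi_u$ violates the corresponding inequality. The key $v_u$ satisfies that inequality, so the derivative is nonpositive. Thus the derivative of $f_2$ is at most $-1$. Hence $\omega(x)\ge1/40>\varepsilon$, which proves (iii). □

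### 4.3 The cost of finding one key

Let $v\in\mathbb R^m$ be random, and let $\eta\sim\mathcal N(0,\sigma^2I)$ be independent of it, with $\sigma^2=G^2/m$. In the *search game* with $M\le m$ rounds, a player successively chooses $z_1,\dots,z_M$ with $\|z_i\|\le4$ and is told $(v+\eta)^\top z_i$ after each choice. The player wins if $v^\top z_i>0.2$ for some $i$.

It suffices to consider deterministic players. We orthonormalize the queries, adding a new direction whenever a query depends linearly on the earlier ones. We may thus assume that the player observes $o_i=(v+\eta)^\top e_i$ for orthonormal vectors $e_i$, where $e_i$ and $z_i$ are functions of $o_1,\dots,o_{i-1}$, and
$$z_i\in E_i=\operatorname{span}\{e_1,\dots,e_i\}.$$
Given $v$ and the past, $o_i$ has law $\mathcal N(v^\top e_i,\sigma^2)$. We write $\Pi_E$ for the orthogonal projection onto $E$.

Our first family of keys gives the sharp bound. The proof uses a truncated likelihood ratio, a device also used for adaptive queries in [17].

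**Lemma 4.5** *There is a family $V$ of at most $e^\kappa$ unit vectors such that, for $v$ uniform on $V$, the game with $M=\lfloor\kappa G^2/32\rfloor$ rounds is won with probability at most $e^{-\kappa/10}$. The set $X$ has a lift with $m'=2m$.*

*Proof.* Put $\lambda=\kappa\sigma^2/8$. Then $4M/m\le\lambda\le1/400$ and $M\ge\kappa/2-1$. For a fixed $M$-dimensional subspace $E$ and $v$ uniform on the sphere, [8, Lemma 2.2] gives
$$\mathbb P\big(\|\Pi_Ev\|^2\ge4M/m\big)\le e^{M(\log4-3)/2}\le e^{-0.8M}.$$

The sets $\{v\mid\|\Pi_Ev\|^2>\lambda\}$ are halfspaces in the variable $vv^\top$, so their VC dimension is at most $m^2+1$. For a class of VC dimension $D$ and $N$ independent samples, the expected uniform deviation of frequencies from probabilities is at most $C\sqrt{D/N}$ [19, Theorem 8.3.23]. Hence there is a family $V$ of $\lfloor e^\kappa\rfloor$ unit vectors such that, for *every* $M$-dimensional $E$,
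$$\mathbb P_{v\in V}\big(\|\Pi_Ev\|^2>\lambda\big)\le e^{-0.8M}+Cme^{-\kappa/2}\le e^{-\kappa/3}.\tag{5}$$

Fix a player and $v\in V$. Let $\mathbb P_v$ be the law of the observations, and $\mathbb P_0$ their law when the key is replaced by $0$. Let $\tau$ be the first $i$ with $\|\Pi_{E_i}v\|^2>\lambda$, or $\infty$ if there is none. A win implies $\tau\le M$, because $v^\top z_i>0.2$ gives $\|\Pi_{E_i}v\|>1/20$.

The numbers $\nu_i=v^\top e_i\,\mathbf 1_{\{i<\tau\}}$ are functions of $o_1,\dots,o_{i-1}$ and satisfy $\sum_i\nu_i^2\le\lambda$. Put
$$Z=\exp\Big(\sigma^{-2}\sum_{i\le M}\big(\nu_io_i-\nu_i^2/2\big)\Big).$$
The event $\{\tau=i\}$ depends only on $o_1,\dots,o_{i-1}$, and on this event $Z$ is their likelihood ratio. So $\mathbb P_v(\tau\le M)=\mathbb E_0[Z\mathbf 1_{\{\tau\le M\}}]$.

The same exponential with $2\nu_i$ in place of $\nu_i$ has mean one under $\mathbb P_0$. Therefore $\mathbb E_0Z^2\le e^{\lambda/\sigma^2}=e^{\kappa/8}$. The Cauchy–Schwarz inequality gives
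$$\mathbb P_v(\tau\le M)\le e^{\kappa/16}\,\mathbb P_0\big(\|\Pi_{E_M}v\|^2>\lambda\big)^{1/2}.$$
Under $\mathbb P_0$ the law of $E_M$ does not depend on $v$. We average over $v$ and use Jensen's inequality and (5). The winning probability is at most $e^{\kappa/16-\kappa/6}\le e^{-\kappa/10}$.

For the lift take $A=I$ and $Y=X\times X$. This polytope has at most $e^{4\kappa}$ vertices, all of norm at most $2$. The usual bound for Gaussian maxima gives (3). □

This lift may have very many facets, and each facet is a cheap objective. Sparse keys avoid this at the price of a logarithm. The coordinatewise argument below follows the approach of [2] to adaptive sensing.

**Lemma 4.6** *Define $p\in(0,1)$ by $mp\log(e/p)=\kappa/2$, and let $\mu=mp$. Let $v$ have independent entries, equal to $\mu^{-1/2}$ with probability $p$ and to $0$ otherwise. Let $V$ be the set of its values with norm in $[0.9,1.1]$.*

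*(i) We have $|V|\le e^\kappa$, $\mu\ge c\kappa/\log(m/\kappa)$ and $\mathbb P(v\notin V)\le2e^{-\mu/100}$.*

*(ii) For $\|z\|\le4$ we have $\mathbb P(v^\top z>0.2)\le e^{-c_2\kappa}$, where $c_2=1/6400$.*

*(iii) The game with $M=\lfloor c_2^2\mu G^2/16\rfloor$ rounds is won with probability at most $1/2$.*

*(iv) The set $X$ has a lift with $m'=4m$ and $q=4m+3$.*

*Proof.* By Assumption 4.1 we may suppose $p\le10^{-5}$.

(i) There are at most $(e/p)^{1.21\mu}\le e^\kappa$ supports of size at most $1.21\mu$. From $p\log(e/p)\le2\sqrt p$ we get $p\ge(\kappa/4m)^2$, which gives the bound on $\mu$. The last claim is Chernoff's inequality.

(ii) The mean of $v^\top z$ is at most $4\sqrt p\le0.1$. For a Bernoulli variable $B$ with mean $p$, the Kearns–Saul inequality [11] states that
$$\log\mathbb Ee^{\theta(B-p)}\le\frac{(1-2p)\theta^2}{4\log((1-p)/p)}\qquad\text{for all }\theta\in\mathbb R.$$
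By the exponential Markov inequality, $v^\top z$ exceeds its mean by $0.1$ with probability at most $\exp\big(-\mu\log((1-p)/p)/1600\big)\le e^{-c_2\kappa}$.

(iii) Let $O=(o_1,\dots,o_M)$, and let $I$ denote mutual information. Fix an index $j$ and the other entries $v_{-j}$. Let $\mathbb P^0,\mathbb P^1$ be the laws of $O$ for the two values of $v_j$, and let $\theta_j$ be their total variation distance. The two laws have a common component of mass $1-\theta_j$. So $O$ can be generated by a channel that ignores $v_j$ with probability $1-\theta_j$. The entropy of $v_j$ is at most $p\log(e/p)=\kappa/(2m)$. As the entries are independent,
$$I(v;O)\le\sum_jI(v_j;O\mid v_{-j})\le\frac\kappa{2m}\sum_j\mathbb E\theta_j .$$

The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P^0\|\mathbb P^1)=(2\mu\sigma^2)^{-1}\,\mathbb E^0\sum_i(e_i)_j^2$. Since $\mathbb P(v_j=0)\ge1/2$, the average of this over $v_{-j}$ is at most $(\mu\sigma^2)^{-1}\mathbb E\sum_i(e_i)_j^2$. These bounds sum over $j$ to $M/(\mu\sigma^2)$. The inequalities of Pinsker and Cauchy–Schwarz now yield
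$$\sum_j\mathbb E\theta_j\le m\sqrt{M/(\mu G^2)},\qquad\text{hence}\qquad I(v;O)\le c_2\kappa/8 .$$

If $v$ and $O$ were independent, the winning event would have probability at most $Me^{-c_2\kappa}\le e^{-c_2\kappa/2}$ by (ii). Data processing therefore gives $I(v;O)\ge\mathbb P(\text{win})\,c_2\kappa/2-\log2$. As $\kappa$ is large, $\mathbb P(\text{win})\le1/2$.

(iv) Put $A(w^+,w^-)=w^+-w^-$ and
$$Y=\Big\{w\in\mathbb R^{4m}\ \Big|\ w_j\ge-1/m\text{ for all }j,\ \ \sum_jw_j\le2\sqrt\mu\Big\}.$$
By (i) and Assumption 4.1 we have $\mu\ge1$, so points of $X$ have $\ell_1$-norm at most $1.21\sqrt\mu$. Their positive and negative parts are the required preimages.

Every $w\in Y$ has $\|w\|_1\le2\sqrt\mu+8\le10\sqrt\mu$. If also $\|w\|\le1$, then for $\theta=\sqrt{2\log(1/p)}$
$$\zeta^\top w\le10\theta\sqrt\mu+\Big(\sum_j(|\zeta_j|-\theta)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|\zeta_j|-\theta)_+^2\le e^{-\theta^2/2}=p$, this proves (3). □

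### 4.4 Counting the evaluations

Draw all pairs independently. Leaves use the keys of Lemma 4.5 or Lemma 4.6 and the Gaussian noise of the search game. Inner keys are uniform vertices of their cubes.

Let $\pi$ bound, for every node, both the probability of being inadmissible and the probability that $v_u^\top z>0.2$ for a fixed $z$ with $\|z\|\le4$. For inner nodes the latter is at most $e^{-m_0/800}$ by Hoeffding's inequality. The polytope $X$ has at most $e^{2\kappa}$ vertices, so a leaf's noise violates Definition 4.1 with probability at most
$$e^{-m/2}+e^{2\kappa}e^{-cm/G^2}\le2e^{-\kappa}.$$
For both families of keys we can therefore take
$$\pi\le C\exp\big(-c\min\{m_0,\kappa/\log m\}\big).\tag{6}$$

In the next two lemmas we assume
$$2^SmJ\pi\le1/50,\tag{7}$$
and we count the returned point as one more query.

**Lemma 4.7** *Suppose that (7) holds and that the search game with $M\le m$ rounds is won with probability at most $1/2$. Then no randomized algorithm with at most $2^SM/8$ queries solves every admissible instance (4) with probability at least $2/3$.*

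*Proof.* Fix the random seed. We simulate the run with a counter $j$, initially $0$. At a query $y$, we first increase $j$ by one if $j<J$ and $a_{j+1}(y)>0.2$. We then answer by the formula of Lemma 4.2 for the current $j$, or exactly if $j=J$.

Call a query *premature* if it is made at counter value $j$ and has $a_i>0.2$ for some $i\ge j+2$. As long as the counter is at most $i-2$, the simulated run and its next query depend only on pairs with index below $i$. By a union bound and (7), a premature query occurs with probability at most $1/400$.

Without premature queries all answers are correct, so the simulated run is the true one. If in addition the instance is admissible and the returned point is a solution, then the counter ends at $J$ by Lemma 4.4(iii).

Call a leaf $i$ *fast* if the counter reaches $i-1$ and then reaches $i$ within $M-1$ further queries. Condition on the pairs with index below $i$. They determine the query, if any, that raises the counter to $i-1$. From that query on, and while the counter stays at $i-1$, the only new information consists of the numbers $(v_i+\eta_i)^\top\Phi(\xi_i)$. Continuing as if the counter never moved defines a player of the search game, and this player wins if $i$ is fast. For $i=1$ the game begins with the first query.

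So each leaf is fast with probability at most $1/2$. If the counter reaches $J$, every leaf that is not fast uses at least $M$ queries of its own. At least $7/8$ of the leaves are then fast. By Markov's inequality this has probability at most $4/7$.

Hence the instance is admissible and solved with probability at most $4/7+1/400<0.6$. This remains true after averaging over the seed. A correct algorithm would achieve at least $\frac23(1-J\pi)\ge0.66$. □

**Lemma 4.8** *Suppose that (7) holds for the keys of Lemma 4.6, and let $M=\lfloor10^{-5}m\rfloor$. For every deterministic algorithm there is an admissible instance (4) on which none of the first $2^SM$ queries is a solution.*

*Proof.* We use a resisting oracle. Assign consecutive blocks of $M$ queries to the leaves, in order. When the block of leaf $i$ starts, the pairs with smaller index have been fixed. Answer its queries by the formula of Lemma 4.2, with $j=i-1$ and $H_i=5$.

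After the block, let $E$ be the span of its vectors $\Phi(\xi_i)$. The random key of Lemma 4.6 satisfies
$$\mathbb E\|\Pi_Ev\|^2\le p+M/m\le2\cdot10^{-5}.$$
So $\|\Pi_Ev\|\le1/110$ with probability at least $3/4$. By (7) we can choose such a vector $v_i\in V$ for which also $a_i\le0.2$ at all queries so far. Put $\eta_i=-\Pi_Ev_i$. This pair is admissible, and $H_i=5$ on the block.

Next fix the keys of the inner nodes that follow $i$, up to the next leaf or to the end of the order. By (7) we can make their activations at most $0.2$ at all queries so far.

For the final instance all answers are correct by Lemma 4.2. The root is fixed last, so $a_J\le0.2$ at every query. Lemma 4.4(iii) completes the proof. □

It remains to choose the parameters.

**Theorem 4.1** *There are absolute constants $c,C_*>0$ such that the following holds for $T\ge C_*$ and $C_*\log^2(nT)\le s\le n$.*

*(i) $N_{\rm ran}(n,s,T)\ge c\min\{sT^{3/2},\sqrt{sn}\,T\}$.*

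*(ii) For problems with $q\le n$, the bound in (i) holds after division by $\log(2n/s)$.*

*(iii) $N_{\rm det}(n,s,T)\ge cnT$, even for problems with $q\le n$.*

*In each case the cheap objectives can be chosen independently of the algorithm. They are convex with bounded Hessians, and all but one are linear. By Theorem 3.1, the bounds (i) and (iii) are optimal up to absolute constants.*

*Proof.* Use Lemma 4.5 for (i), and Lemma 4.6 for (ii) and (iii). Put
$$G=\min\big\{\sqrt{T/(4C_2)},\ 4\sqrt{n/s}\big\}$$
for (i) and (ii), and $G=4$ for (iii). Let $2^S$ be the largest power of two not exceeding $T/(2C_2G)$. For large $C_*$ we have $G\ge4$ and
$$G\le\frac T{4C_2G}<2^S\le T,\qquad C_2G(2^S+G)\le T .$$

Put $\kappa=c_3s$ and $m_0=\lceil C_3\log(nT)\rceil$. We first choose $c_3$ small, then $C_3$ large, and finally $C_*$ large. Let $m$ be the largest integer for which the variables of (4) fit into $\mathbb R^n$. At most three coordinates are unused. Since $Sm_0\le CC_3\log^2(nT)$, we have $m\ge n/6$.

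It follows that $\kappa G^2/m\le96c_3$ and $\kappa\ge C_1\log m$, so Assumption 4.1 holds. Lemma 4.4 gives $\operatorname{sd}(K)\le s$ and $L\Delta/\varepsilon^2\le T$. Thus, after scaling, the instances belong to the class of Definition 2.3. By (6) we have $\pi\le(nT)^{-3}$, which implies (7).

For (i), Lemmas 4.5 and 4.7 show that the number of queries is at least
$$c\,2^S\kappa G^2\ge c\,sTG\ge c\,sT\min\{\sqrt T,\sqrt{n/s}\}.$$
For (ii), Lemma 4.6 replaces $\kappa$ in this estimate by $\mu\ge cs/\log(2n/s)$. For (iii), Lemma 4.8 gives $c\,2^Sm\ge cnT$. For large $C_*$, rounding $M$ and subtracting the query for the returned point only change $c$. □

**Remark 4.1** With a deterministic choice of interpolation points, TRAHM is a deterministic algorithm. Its iterates are evaluated points, and on (4) they satisfy $f\le0$. In the range of Theorem 4.1, Lemma 4.8 therefore gives an instance on which it makes $cnT$ evaluations before any iterate has $\omega\le\varepsilon$. No deterministic change to its models, search directions or reuse of old points can avoid this.

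**Remark 4.2** The proof of Lemma 4.4(iii) remains valid when $f_3,\dots,f_q$ are deleted. Taking $s=n$ shows that biobjective problems with a convex cheap objective require order $nT$ evaluations in the worst case, even with randomization, if $T\ge C_*$ and $n\ge C_*\log^2(nT)$.

## 5 Conclusions

For $T\ge C_*$ and $C_*\log^2(nT)\le s\le n$, we have determined the worst-case number of expensive evaluations up to constant factors. A small cheap descent cone guarantees no saving to deterministic methods. Randomized methods save a factor of order
$$\max\Big\{\frac{n}{s\sqrt T},\ \sqrt{\frac ns}\Big\},$$
and no method can guarantee more.

These are worst-case statements, and particular cheap objectives may allow larger savings. The construction uses one nonlinear cheap objective whose curvature may be much larger than $L$, so it does not settle the case of linear cheap objectives alone. For problems with at most $n$ objectives, a factor $\log(2n/s)$ remains between the randomized bounds.
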